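# Stabilization of Networked Control Systems with Several Remote and Local Controllers under Independent Unacknowledged Packet Dropouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper treats the mean-square stabilization of a linear plant with nondegenerate Gaussian process noise by several controllers. Each controller has its own input and its own output measurement, which is subject to independent Bernoulli dropouts. There are no acknowledgements and no links between controllers, and nonlinear laws are allowed. Two main results are proved. First, for arbitrary system matrices, the plant is stabilizable if and only if an explicit least-squares problem has value below one at some horizon. Second, this condition is put in closed form under two assumptions: the unstable eigenvalues are simple and non-resonant, and no lossy controller is needed as a relay on a fastest signaling path. The latter is automatic for two controllers. Each unstable mode must then pass a sensing test, given by a product of dropout probabilities, and a coordination test, given by the spectral radius of a matrix built from the relative degrees between controllers. We also exhibit a plant that is stabilizable, but not by linear laws.

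## 1 Introduction

In a networked control system (NCS), measurements reach the controllers over links that lose packets. Before any cost can be optimized, one must know how much loss is compatible with stability.

For a single decision-maker, much is known. A critical dropout probability for Kalman filtering was found in [1] and determined in [3]. Control with an encoder at the sensor was solved in [2], and two sensors with separate lossy links were treated in [4].

An NCS with a local and a remote controller was introduced in [5]. Liang and Xu [6] characterized its noise-free stabilizability by two Riccati equations and gave a sufficient condition for boundedness under additive noise. Ouyang, Asghari and Nayyar [7] found the exact critical probability, also for several dynamically decoupled plants. These results rest on two features of the model. A packet carries the whole state of its plant, and acknowledgements let the local controllers know what the remote controller knows. Both features are lost when several controllers receive partial measurements over their own lossy links. A controller that sees a disturbance then cannot tell whether another one is already cancelling it.

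Without dropouts, decentralized stabilization is classical. Fixed modes are the obstruction for time-invariant laws [8]. Controllers can also signal to each other through the plant [9, 12], so that only quotient fixed modes obstruct general laws, and linear time-varying laws suffice [10, 11]. Signaling makes optimal control nonconvex [13]. It has also been used to feed back channel outputs [14] and to coordinate a leader and a follower [15]. To our knowledge, no exact stabilizability condition has been published for controllers with arbitrary input and output matrices and separate, unacknowledged dropouts.

This paper gives such a condition for independent Bernoulli dropouts and nondegenerate Gaussian process noise. The contributions are the following.

1. For arbitrary system matrices, stabilizability over all causal laws is equivalent to a least-squares value being below one at some horizon (Theorem 2).
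2. The underlying scalar coordination problem is solved exactly. Its value is the reciprocal of a weighted number of chains in a partially ordered set (Theorem 1).
3. If the unstable eigenvalues are simple and non-resonant and fastest signaling paths need no lossy relay, the condition reduces to two explicit inequalities per unstable mode (Theorem 3). The threshold depends on how long an input takes to reach the sensors of the other controllers.
4. Linear laws can fail to stabilize a stabilizable plant (Corollary 2), in contrast with [6, 7] and [10, 11].

Section 2 studies the finite horizon problem and Section 3 the stabilization problem. Section 4 contains examples and Section 5 concludes. All proofs are in the appendices.

*Notation:* $A'$ is the transpose and $\rho(A)$ the spectral radius of $A$. The Euclidean and Frobenius norms are $|\cdot|$ and $\|\cdot\|$. An eigenvalue $\lambda$ is unstable if $|\lambda|\ge1$. Empty products equal one.

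## 2 Finite Horizon Case

### 2.1 Problem Formulation

The plant has state $x_k\in\mathbb R^n$ and $N$ controllers:
$$x_{k+1}=Ax_k+\sum_{i=1}^NB_iu^i_k+\omega_k,\tag{1}$$
$$y^i_k=\begin{cases}C_ix_k+v^i_k,&\eta^i_k=1,\\ \emptyset,&\eta^i_k=0.\end{cases}\tag{2}$$
The variables $x_0,\omega_k,v^i_k,\eta^i_k$ are mutually independent. The initial state is Gaussian, $\omega_k\sim\mathcal N(0,Q_\omega)$ with $Q_\omega>0$, and $v^i_k\sim\mathcal N(0,Q_i)$ with $Q_i\ge0$. The dropout probability is $P(\eta^i_k=0)=p_i\in[0,1)$.

Controller $i$ is *local* if $p_i=0$ and *remote* otherwise. For a remote controller put
$$\alpha_i=(1-p_i)/p_i .$$
A strategy is *admissible* if each $u^i_k$ is a Borel function of $y^i_0,\dots,y^i_k$ with $E|u^i_k|^2<\infty$.

The controllers can communicate only through the plant. For $i\ne j$, let $d_{ij}$ be the relative degree from $u^i$ to $y^j$, that is, the least $m\ge1$ with $C_jA^{m-1}B_i\ne0$. Put $d_{ij}=\infty$ if there is no such $m$, and $d_{ii}=1$. Thus
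$$C_jA^{t-1-s}B_i=0\quad\text{whenever }1\le t-s<d_{ij}.\tag{3}$$

A pair $(i,t)$ is a *slot*, and it is a *reception* if $\eta^i_t=1$. The array $\eta$ is the *pattern*. The *view* $V^j_k$ is the set of receptions that can have influenced controller $j$ by time $k$. It is empty for $k<0$, and
$$V^j_k=\begin{cases}\{(j,k)\}\cup\bigcup_{i=1}^NV^i_{k-d_{ij}},&\eta^j_k=1,\\ V^j_{k-1},&\eta^j_k=0.\end{cases}\tag{4}$$
This is a causal past in the sense of [16]. For a set $V$ of slots, let $\mathcal L(V)$ be the span of the rows of the matrices $C_jA^s$, $(j,s)\in V$.

**Problem 1.** Fix $T\ge0$. For every $i$, every $k<T$ and every set $V$ of slots before time $T$, choose a gain $F^i_k(V)$ with rows in $\mathcal L(V)$, so as to minimize $E\|\Phi_T\|^2$, where
$$\Phi_T=A^T+\sum_{i=1}^N\sum_{k=0}^{T-1}A^{T-1-k}B_iF^i_k(V^i_k).\tag{5}$$
Denote the minimum by $e_T$.

Here $A^T$ is the $T$-th power of $A$, so $e_0=n$. The matrix $\Phi_T$ maps $x_0$ to $x_T$ when there is no noise and each controller is handed the control-free outputs in its view. The views do not depend on the gains, so Problem 1 is a finite-dimensional linear least-squares problem.

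### 2.2 Lower Bound and Optimal Coordination

The first lemma relates Problem 1 to the actual system. Its proof subtracts the effect of known inputs, as is done for partially nested teams in [17].

**Lemma 1.** *For all $T,S\ge0$,*
$$e_{T+S}\le e_Te_S.\tag{6}$$
*Every admissible strategy satisfies*
$$E|x_T|^2\ge\lambda_{\min}(Q_\omega)\sum_{t=0}^{T-1}e_t.\tag{7}$$

*Proof.* See Appendix A.

For a single mode, Problem 1 leads to the following question. A unit disturbance must be cancelled by a sum of corrections. Each correction needs a reception and may depend only on certain earlier slots. How small can the residual be?

Let $(\mathcal P,\prec)$ be a finite partially ordered set. Let $\eta_a$, $a\in\mathcal P$, be independent Bernoulli variables with $P(\eta_a=0)=p_a\in(0,1)$, and let $\alpha_a=(1-p_a)/p_a$. A *chain* is a totally ordered subset, possibly empty. Define
$$Z(\mathcal P)=\sum_{\text{chains }S}\ \prod_{a\in S}\alpha_a.\tag{8}$$

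**Theorem 1.** *Let each $g_a$ range over the real or complex functions of $(\eta_b)_{b\prec a}$. Then*
$$\min_g\ E\Big|1-\sum_{a\in\mathcal P}\eta_ag_a\Big|^2=\frac1{Z(\mathcal P)}.\tag{9}$$

*Proof.* See Appendix B, where a minimizer is constructed.

The order relevant to (1) is defined as follows. For $i\ne j$, let $\delta_{ij}$ be the length of a shortest path from $i$ to $j$ in the directed graph on the controllers with edge lengths $d_{ij}$. Put $\delta_{ii}=1$ and
$$(i,s)\prec(j,t)\iff t-s\ge\delta_{ij}.\tag{10}$$
This relation is transitive by the triangle inequality.

For a nonempty set $K$ of remote controllers, write $Z_T(K)=Z(K\times\{0,\dots,T-1\})$ and
$$\Gamma_K(\theta)=\big[\alpha_j\,\theta^{\,1-\delta_{ij}}\big]_{i,j\in K},\qquad\theta\ge1,\tag{11}$$
where entries with $\delta_{ij}=\infty$ are zero.

**Lemma 2.** *The equation $\rho(\Gamma_K(\theta))=\theta-1$ has a unique root $\theta_K>1$. For $\theta\ge1$, one has $\rho(\Gamma_K(\theta))>\theta-1$ if and only if $\theta<\theta_K$. Moreover,*
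$$Z_T(K)\ge\theta_K^T,\qquad\lim_{T\to\infty}Z_T(K)^{1/T}=\theta_K.$$

*Proof.* See Appendix B.

## 3 Infinite Horizon Case

### 3.1 Problem Formulation

**Definition 1.** The system (1)–(2) is *stabilizable* if some admissible strategy gives $\sup_kE|x_k|^2<\infty$.

**Problem 2.** Determine for which $A$, $B_i$, $C_i$ and $p_i$ the system is stabilizable.

The general answer needs no further hypothesis. The closed form uses the following two.

**Assumption 1.** For every unstable eigenvalue $\lambda$ of $A$ and every integer $q\ge1$, the number $\lambda^q$ is an algebraically simple eigenvalue of $A^q$.

**Assumption 2.** Whenever $i\ne j$ and $\delta_{ij}<\infty$, some shortest path from $i$ to $j$ has no remote controller as an intermediate vertex.

Assumption 1 says that $\lambda$ is simple and that no other eigenvalue equals $\lambda$ times a root of unity. It holds for almost every $A$.

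Assumption 2 holds if $N\le2$, and also if $C_jB_i\ne0$ for all $i\ne j$. It holds as well when $A$ is entrywise nonnegative and each controller measures and drives its own state coordinate, since $d_{ij}$ is then one plus a graph distance. A related triangle inequality for delays appears in [19].

### 3.2 Solution to Problem 2

**Theorem 2.** *For arbitrary $A$, $B_i$, $C_i$ and $p_i\in[0,1)$, the following are equivalent.*

*(i) The system (1)–(2) is stabilizable.*

*(ii) $e_T<1$ for some $T\ge1$.*

*(iii) $e_T$ tends to zero exponentially.*

*If they hold, a periodic strategy with a finite observation window keeps the state and all inputs bounded in mean square. If they fail, every admissible strategy has $E|x_T|^2\ge\lambda_{\min}(Q_\omega)\,T$.*

*Proof.* See Appendix C.

**Remark 1.** As far as stability is concerned, a single received sample, even a noisy scalar one, is thus as useful as the whole view (4). The theorem gives no bound on $T$, so computing finitely many $e_T$ can confirm stabilizability but cannot refute it. The strategy uses large signals and is not claimed to have small cost.

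Let $\lambda$ be an algebraically simple unstable eigenvalue. Choose a column $r$ and a row $w$ with $Ar=\lambda r$, $wA=\lambda w$ and $wr=1$. Call $(i,j)$ a *useful pair* if
$$C_ir\ne0,\qquad wB_j\ne0,\qquad\delta_{ij}<\infty,$$
where $i=j$ is allowed. Let $O_\lambda$ be the set of first members and $K_\lambda$ the set of second members of useful pairs.

**Theorem 3.** *Under Assumptions 1 and 2, the system (1)–(2) is stabilizable if and only if every unstable eigenvalue $\lambda$ satisfies*
$$|\lambda|^2\prod_{i\in O_\lambda}p_i<1\tag{12}$$
*and, unless $K_\lambda$ contains a local controller,*
$$|\lambda|^2-1<\rho\left(\left[\frac{1-p_j}{p_j}\,|\lambda|^{-2(\delta_{ij}-1)}\right]_{i,j\in K_\lambda}\right).\tag{13}$$
*Without Assumptions 1 and 2, these conditions remain necessary at every algebraically simple unstable eigenvalue.*

*Proof.* See Appendix D.

Condition (12) forces $O_\lambda$ and $K_\lambda$ to be nonempty. By Lemma 2, condition (13) reads $|\lambda|^2<\theta_{K_\lambda}$.

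**Remark 2.** Under Assumption 1, Theorem 3 compares with earlier work as follows.

1. If all $p_i=0$, it asks for one useful pair per unstable mode. This is the connectivity condition of [9, 11], in which the sizes of the relative degrees play no role.
2. Take one local and one remote controller, both measuring the state, as in [6]. Each unstable mode that the local controller cannot drive must be driven by the remote one and satisfy $p|\lambda|^2<1$. This is the threshold obtained in [7] with acknowledgements.
3. The product in (12) is of the kind found for a single controller with two sensors in [4]. The ratio $\alpha_j$ is the signal-to-noise ratio of an erasure link, as in [21]. The new feature of (13) is how these ratios combine through the propagation delays of the plant.

**Remark 3.** Neither assumption can simply be dropped. Resonant eigenvalues change the threshold already for one sensor [3]. For Assumption 2, let $A=\mathrm{diag}(\lambda,0,0)$, let controller $i$ measure coordinate $i$ and drive coordinate $i+1$ modulo 3, and let only controller 2 be remote. The conditions of Theorem 3 then hold for every $\lambda$. Yet $e_T\ge(p_2\lambda^2)^T$, because controller 3 learns nothing about the mode if controller 2 receives nothing.

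**Corollary 1.** *Let Assumption 1 hold and let $\rho(A)\ge1$. Suppose that $N=2$, both controllers are remote, and $C_ir\ne0$, $wB_i\ne0$ for $i=1,2$ at every unstable eigenvalue. Then the system is stabilizable if and only if $\rho(A)^2<\theta^*$, where $\theta^*$ is the unique root above $\max_i1/p_i$ of*
$$\Big(\theta-\frac1{p_1}\Big)\Big(\theta-\frac1{p_2}\Big)\,\theta^{\,d_{12}+d_{21}-2}=\alpha_1\alpha_2.\tag{14}$$

**Corollary 2.** *Let $p_1=p_2=1/2$, $p_3=0$, $Q_\omega=I$, and for real $|\lambda|\ge1$ let*
$$A=\begin{bmatrix}\lambda&0\\0&0\end{bmatrix},\qquad B_1=B_2=C_3'=\begin{bmatrix}0\\1\end{bmatrix},\qquad B_3=C_1'=C_2'=\begin{bmatrix}1\\0\end{bmatrix}.$$
*This system is stabilizable if and only if $\lambda^2<4$. If $\lambda^2>1+\sqrt2$, it is not stabilized by any admissible strategy in which every $u^3_k$ is an affine function of $y^3_0,\dots,y^3_k$.*

*Proof.* See Appendix E for both corollaries.

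In particular, for $1+\sqrt2<\lambda^2<4$ this plant is stabilizable, but all linear laws fail. This includes laws with unbounded memory whose gains depend on time and on the controller's own dropouts.

## 4 Numerical Examples

All dropout probabilities in this section equal $1/2$, so $\alpha_i=1$ and $Z_T$ counts chains.

### 4.1 Finite horizon case

Take two remote controllers and $T=3$. If $\delta_{12}=\delta_{21}=1$, a chain has at most one slot at each time, and $Z_3=27$. If $\delta_{12}=\delta_{21}=2$, there are $1,6,8,2$ chains of sizes $0,1,2,3$, and $Z_3=17$. The optimal residuals in (9) are $1/27$ and $1/17$. Both exceed $1/64$, the probability that nothing is received.

### 4.2 Infinite horizon case

Consider a line of $n\ge2$ coupled subsystems. The matrix $A$ is tridiagonal with diagonal entries $a_0$ and off-diagonal entries $a_1$, where $a_0>2a_1>0$. One controller measures and drives each end of the line.

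The eigenvalues are positive and distinct, every eigenvector has nonzero end entries, and $d_{12}=d_{21}=n$. Hence Corollary 1 applies, and (14) becomes $(\theta-2)\theta^{n-1}=1$.

| $n$ | 2 | 3 | 4 | 5 | $\to\infty$ |
|---|---|---|---|---|---|
| critical value of $\rho(A)^2$ | 2.414 | 2.206 | 2.107 | 2.056 | 2 |

One controller alone has critical value 2. The benefit of the second decays exponentially with its distance from the first.

Next, consider a ring of $N$ scalar subsystems, each measured and driven by its own controller. Let $A$ be nonnegative and irreducible, with coupling only between neighbours, and let $\theta=\rho(A)^2>1$. The eigenvalue $\rho(A)$ is simple, and $\delta_{ij}-1$ is at least the distance on the ring.

Every row sum of the matrix in (13) is therefore below $1+2/(\theta-1)$. Stabilizability requires $\theta-1<1+2/(\theta-1)$, that is, $\rho(A)^2<3$. This bound holds however many controllers there are, whereas (12) alone would allow $\rho(A)^2<2^N$.

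## 5 Conclusion

For independent Bernoulli dropouts and nondegenerate Gaussian process noise, stabilizability by any number of unacknowledged controllers has been characterized by a sequence of least-squares problems. Under Assumptions 1 and 2, the characterization becomes a sensing inequality and a coordination inequality for each unstable mode. The second inequality shows that redundancy is limited by the propagation delays of the plant. Nonlinear laws can be needed to reach the threshold. A closed form for resonant spectra or lossy relays, and the optimal quadratic cost, are not obtained here.

## Appendix A. Proof of Lemma 1

By (4), $V^j_k$ is the set of receptions that begin a sequence of receptions $(i_0,t_0),\dots,(i_m,t_m)$, $m\ge0$, with
$$t_{l+1}-t_l\ge d_{i_li_{l+1}},\qquad i_m=j,\qquad t_m\le k.$$
All members of such a sequence lie in $V^j_k$. Hence deleting receptions outside a view does not change that view. Two properties follow.

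**(P1)** If $(l,t)\in V^j_k$ and $s\le t-d_{il}$, then $V^i_s\subset V^j_k$, and the set $V^j_k$ determines $V^i_s$. It also determines $V^j_s$ for $s\le k$.

**(P2)** The part of $V^j_k$ at times $\ge T$ is, up to a time shift, the view for the pattern restarted at time $T$. This part and the pattern before $T$ together determine $V^j_k$.

*Proof of (6).* Let $F$ and $\tilde F$ be optimal for the horizons $T$ and $S$. Use $F$ before time $T$. At time $T+k$ use the gain $\tilde F^i_k(\tilde V^i_k)\Phi_T$, where $\tilde V^i_k$ is the view restarted at $T$.

The rows of this gain are combinations of rows of the matrices
$$C_jA^s\Phi_T=C_jA^{T+s}+\sum_l\sum_{t<T}C_jA^{T+s-1-t}B_lF^l_t(V^l_t),\qquad(j,T+s)\in V^i_{T+k}.$$
By (3), only terms with $t\le T+s-d_{lj}$ occur. By (P1) and (P2), the gain is therefore a function of $V^i_{T+k}$ with rows in $\mathcal L(V^i_{T+k})$, so it is feasible.

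The resulting matrix (5) is $\tilde\Phi_S\Phi_T$. Its factors are independent and the Frobenius norm is submultiplicative, which gives (6).

*Proof of (7).* Let $\bar x$ be the state under zero inputs and put $\bar y_{(j,t)}=C_j\bar x_t+v^j_t$. At a reception, (3) gives
$$y^j_t=\bar y_{(j,t)}+\sum_i\sum_{s\le t-d_{ij}}C_jA^{t-1-s}B_iu^i_s.$$
By induction on $k$ and (P1), $u^j_k$ is a Borel function of $V^j_k$ and $(\bar y_a)_{a\in V^j_k}$.

Fix $s<T$ and condition on the pattern $\eta$ before time $T$. Let $H$ stack the matrices $C_lA^{t-1-s}$ over $(l,t)\in V^j_k$ with $t>s$. Then $u^j_k$ is a function of $H\omega_s$ and of variables independent of $\omega_s$. Since $\omega_s$ is Gaussian,
$$E[u^j_k\omega_s'\mid\eta]\,Q_\omega^{-1}=E[u^j_k(H\omega_s)'\mid\eta]\,(HQ_\omega H')^{\dagger}H,\tag{A.1}$$
where $\dagger$ denotes the pseudoinverse.

This matrix depends only on $V^j_k$. Its rows lie in the row space of $H$, and it is zero for $k\le s$. By (P2), once the pattern up to time $s$ is fixed, the matrices (A.1) are feasible gains for Problem 1 restarted at time $s+1$.

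The corresponding matrix (5), with horizon $T-1-s$, is $M_s=E[x_T\omega_s'\mid\eta]\,Q_\omega^{-1}$. Hence $E\|M_s\|^2\ge e_{T-1-s}$. Bessel's inequality gives
$$E\big[|x_T|^2\mid\eta\big]\ge\sum_{s<T}\|M_sQ_\omega^{1/2}\|^2,$$
and (7) follows. ∎

## Appendix B. Proofs of Theorem 1 and Lemma 2

*Theorem 1.* Put $\psi_a=\alpha_a-\eta_a/p_a$. Then
$$E\psi_a=0,\qquad E\psi_a^2=\alpha_a,\qquad(1+\psi_a)\eta_a=0.$$
Products of the $\psi_a$ over distinct sets are orthogonal, as in Hoeffding's decomposition [18]. Define
$$f=\sum_{\text{chains }S}\ \prod_{a\in S}\psi_a,$$
so that $Ef=1$ and $Ef^2=Z:=Z(\mathcal P)$.

Conditioning $f$ on $(\eta_b)_{b\preceq a}$ keeps only the chains inside $\{b:b\preceq a\}$. These are the chains strictly below $a$, with or without $a$ added. Thus
$$E\big[f\mid(\eta_b)_{b\preceq a}\big]=(1+\psi_a)\sum_{\text{chains }S\subset\{b:\,b\prec a\}}\ \prod_{b\in S}\psi_b.$$
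It follows that $E[f\eta_ag_a]=0$ for every allowed $g_a$. Therefore $E[f(1-\sum_a\eta_ag_a)]=1$, and the Cauchy–Schwarz inequality gives the lower bound $1/Z$.

To attain it, expand $f$ as a polynomial in the $\eta_a$. Its constant term is $Z$, and every other monomial is indexed by a nonempty chain. Group these monomials by their largest element. This gives
$$f/Z=1-\sum_a\eta_ag_a,$$
where each $g_a$ is a real function of $(\eta_b)_{b\prec a}$. The second moment of $f/Z$ is $1/Z$. ∎

*Lemma 2.* The function $\rho(\Gamma_K(\theta))$ is continuous, positive and nonincreasing on $[1,\infty)$. This proves the first two assertions.

A nonempty chain is specified by its sequence of controllers, its first time, and its gaps, each of which is at least the relevant $\delta_{ij}$. For $z=1/\theta\in(0,1)$ we have $\sum_{m\ge\delta}z^m=\theta^{1-\delta}/(\theta-1)$. Hence
$$\sum_{T\ge0}Z_T(K)z^T=\frac1{1-z}+\frac z{(1-z)^2}\sum_{m\ge0}\alpha'\Big(\frac{\Gamma_K(\theta)}{\theta-1}\Big)^m\mathbf 1,$$
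where $\alpha=(\alpha_i)_{i\in K}$ and $\mathbf 1$ is the all-ones vector.

Both vectors are positive, so the series converges exactly when $\theta>\theta_K$. Thus $\limsup_T Z_T(K)^{1/T}=\theta_K$.

Splitting a chain at time $T$ shows that $Z_{T+S}(K)\le Z_T(K)Z_S(K)$. By Fekete's lemma, $Z_T(K)^{1/T}$ converges to its infimum, which is therefore $\theta_K$. ∎

## Appendix C. Proof of Theorem 2

If (ii) fails, then $e_t\ge1$ for all $t$, and (7) gives the linear growth. So (i) implies (ii). By (6), (ii) implies (iii).

Assume (iii). In the strategy below, the controllers exchange their views through the plant, compute the inputs of Problem 1, and apply their total effect at the end of a frame.

**Step 1: frames.** Divide time into frames of length $T+2n$. Label the times in a frame $-n,\dots,T+n-1$. Let $\xi=x_{-n}$ and $\xi^+=x_{T+n}$. Let $\nu$ be the sum of the norms of all process and measurement noises in the frame. Only observations from the current frame are used, and all inputs are zero at negative times.

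Call a reception $(j,t)$ with $0\le t<T$ *usable* if
$$C_jA^{t+n}=\sum_sG_sC_jA^{s+n}\tag{C.1}$$
for some matrices $G_s$, where $s$ runs over the earlier reception times of controller $j$ in the frame. Controller $j$ can check this itself, and it fixes the $G_s$ as functions of its own pattern.

An unusable reception increases the dimension of a subspace of $\mathbb R^n$, so each controller has at most $n$ of them. A local controller has none, by the Cayley–Hamilton theorem.

Let $\tilde\eta$ be the pattern of usable receptions. It arises from the true pattern on $\{0,\dots,T-1\}$ by deleting at most $n$ receptions of each remote controller. Restoring one reception of controller $i$ multiplies the probability of a pattern by $\alpha_i$. Hence, with the optimal gains of Problem 1,
$$E\|\Phi_T(\tilde\eta)\|^2\le e_T\prod_{i\text{ remote}}\ \sum_{m=0}^n(T\alpha_i)^m.$$
By (iii), we can fix $T\ge1$ such that
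$$E\|A^n\Phi_T(\tilde\eta)A^n\|^2\le1/16.\tag{C.2}$$
In the rest of this appendix, slots have times in $\{0,\dots,T-1\}$.

**Step 2: removing the unknown state.** Choose vectors $b_i$ with $C_jA^{d_{ij}-1}B_ib_i\ne0$ for all $j\ne i$ with $d_{ij}<\infty$. This only requires avoiding finitely many proper subspaces. In slot $a=(i,t)$, controller $i$ applies $u^i_t=b_i\chi_a$, where $\chi_a$ is a scalar codeword.

At a usable reception $(j,t)$, controller $j$ forms
$$\sigma=y^j_t-\sum_sG_sy^j_s=\sum_ah_a\chi_a+\text{noise}.\tag{C.3}$$
The state $\xi$ cancels by (C.1). The vectors $h_a$ are known to controller $j$, and they vanish for slots at times $\ge t$.

By (3), an input of controller $i\ne j$ at time $t-d_{ij}\ge0$ does not affect $y^j_s$ for $s<t$. Therefore
$$h_{(i,\,t-d_{ij})}=C_jA^{d_{ij}-1}B_ib_i\ne0.\tag{C.4}$$

There are finitely many patterns. So there are constants $0<h_-\le h_+$ such that every nonzero $h_a$ has norm in $[h_-,h_+]$ and the noise in (C.3) has norm at most $h_+\nu$.

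**Step 3: the code.** A *record* is a pair $(V,z)$. Here $V$ is a set of slots, and the vector $z$ has one block $z_a$ per slot, of the size of the corresponding measurement. Blocks outside $V$ are zero.

The code has parameters $\varepsilon\in(0,1)$ and $M=2^{m_0}$, where $m_0\ge0$ is an integer. Put $R=NT$ and number the slots by $\iota(a)\in\{0,\dots,R-1\}$. Fix a finite $\varepsilon$-net $\mathcal N_\varepsilon$ inside the unit ball of the $z$-space. Choose an integer $q\ge1$ so large that $\beta=2^q$ and $J=qR\,2^R|\mathcal N_\varepsilon|$ satisfy
$$h_+J/(\beta-1)\le h_-/2.\tag{C.5}$$
Then $J<\beta$, and $\beta$ does not depend on $M$.

To encode $(V,z)$ in slot $a$, let $m$ be the least integer $\ge m_0$ with $2^m\ge|z|$. We call $2^m$ the *scale*. Pick the first $\zeta\in\mathcal N_\varepsilon$ within $\varepsilon$ of $2^{-m}z$. Write $m=qR\ell+m'$ with $0\le m'<qR$. Index the triple $(V,\zeta,m')$ by a digit $\mu\in\{1,\dots,J\}$, and set
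$$\chi_a=\varepsilon\beta^{-R}\,\mu\,\beta^{R\ell+\iota(a)}.$$
The codeword determines $V$, $\zeta$ and $m$. Since $\beta^{R\ell}\le2^m<\beta^{R\ell+R}$,
$$|\chi_a|\le\varepsilon2^m,\qquad|z-2^m\zeta|\le\varepsilon2^m,\qquad2^m\le2|z|+M.\tag{C.6}$$

Put $\gamma=\varepsilon\beta^{-2R}h_-/2$. Consider two families $(\chi_a)$ and $(\tilde\chi_a)$ whose entries are codewords or zero. Suppose they differ at a slot with $h_a\ne0$, and that one of the two entries there is a codeword of scale $2^m$. We claim that
$$\Big|\sum_ah_a(\chi_a-\tilde\chi_a)\Big|\ge\gamma2^m.\tag{C.7}$$

Indeed, different slots use different powers of $\beta$. The sum is therefore $\varepsilon\beta^{-R}\sum_{P\ge0}\beta^PD_P$, where each vector $D_P$ is zero or has norm in $[h_-,h_+J]$. The largest $P$ with $D_P\ne0$ is at least $R\ell$. By (C.5), the lower powers cancel at most $\beta^Ph_-/2$ of that term. So the norm of the sum is at least $\varepsilon\beta^{R\ell-R}h_-/2\ge\gamma2^m$.

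Given $\sigma$, the decoder looks for a family with
$$\Big|\sigma-\sum_ah_a\tilde\chi_a\Big|<\gamma M/2.$$
By (C.7), all such families agree on the slots with $h_a\ne0$. From each slot in (C.4), the decoder reads the set $V$ and the blocks of $2^m\zeta$ indexed by $V$. If there is no such family, or the entry is zero, it reads the empty record. There are countably many families, so the decoder is Borel.

Comparing with the zero family in (C.7) shows that every decoded scale, right or wrong, satisfies
$$2^m\le|\sigma|/\gamma+M.\tag{C.8}$$
All decoding in the frame is correct on the event
$$\mathcal G=\{h_+\nu<\gamma M/2\}.$$

**Step 4: the strategy.** Each controller starts the frame with the empty record. At a usable reception $(j,t)$, controller $j$ adds that slot with the value $y^j_t$. It also adds the entries of the decoded records for slots that it does not yet hold, resolving duplicates by a fixed rule. At every time $0\le t<T$, after any update, it transmits its record.

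Write the optimal gains as
$$F^i_k(V)=\sum_{(j,s)\in V}G^i_{k,(j,s)}(V)\,C_jA^s.$$
From its record $(V,z)$ at time $k$, controller $i$ computes, but does not apply,
$$\hat u^i_k=\sum_{a\in V}G^i_{k,a}(V)\,z_a.$$
In the last $n$ steps of the frame, it applies inputs whose contribution to $\xi^+$ is
$$A^n\sum_{k<T}A^{T-1-k}B_i\hat u^i_k.$$
This vector lies in the reachable subspace of $(A,B_i)$. So the inputs can be taken as fixed linear functions of the $\hat u^i_k$.

**Step 5: contraction.** Apart from encoding and decoding, every operation is linear with coefficients from a finite set. By (C.6), (C.8) and induction over the frame, all states and inputs in the frame, including $\xi^+$, have norm at most
$$c_1(|\xi|+\nu+M).\tag{C.9}$$
The constant $c_1$ depends on $\varepsilon$ but not on $M$.

On $\mathcal G$, the sets in the records obey (4) for the pattern $\tilde\eta$, so they are its views. Let $\Delta_t$ be the largest error $|z_{(j,s)}-C_jA^{s+n}\xi|$ among the entries held by any controller up to time $t$, with $\Delta_t=0$ if there are none. Below, $c$ and $c_2$ denote constants independent of $\varepsilon$ and $M$.

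By (C.6), the codewords and rounding errors up to time $t$ are at most $c\varepsilon(|\xi|+\Delta_t+M)$. An entry acquired at time $t+1$ is either a rounded earlier entry or a new measurement. The error of a new measurement is a linear combination of earlier codewords and noises. Hence
$$\Delta_{t+1}\le c(\Delta_t+\varepsilon|\xi|+\nu+M),\qquad\Delta_{-1}=0.$$
With exact entries, $\hat u^i_k$ would equal $F^i_k(V^i_k(\tilde\eta))A^n\xi$. Iterating the last inequality $T$ times, and including the direct effect of the codewords and noises on $\xi^+$, we get on $\mathcal G$
$$|\xi^+-A^n\Phi_T(\tilde\eta)A^n\xi|\le c_2(\varepsilon|\xi|+\nu+M).\tag{C.10}$$

The state $\xi$ is independent of $(\tilde\eta,\nu)$, and hence of $\mathcal G$. Use (C.2) and (C.10) on $\mathcal G$, and (C.9) on its complement:
$$\big(E|\xi^+|^2\big)^{1/2}\le\Big(\tfrac14+c_2\varepsilon+c_1P(\mathcal G^c)^{1/2}\Big)\big(E|\xi|^2\big)^{1/2}+(c_1+c_2)\big((E\nu^2)^{1/2}+M\big).$$
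First choose $\varepsilon$ with $c_2\varepsilon\le1/4$. This fixes $\gamma$ and $c_1$. Then choose $M$ so large that $c_1P(\mathcal G^c)^{1/2}\le1/4$.

The contraction factor is now at most $3/4$, so the second moments at the frame boundaries are bounded. By (C.9), so are those of all states and inputs. ∎

## Appendix D. Proof of Theorem 3

*Necessity.* Let the system be stabilizable, and let $\lambda$ be an algebraically simple unstable eigenvalue. By Theorem 2, $E|w\Phi_Tr|^2$ decays exponentially for the optimal gains. From (5),
$$w\Phi_Tr=\lambda^T+\sum_j\sum_{k<T}\lambda^{T-1-k}\,wB_jF^j_k(V^j_k)\,r.\tag{D.1}$$
A summand vanishes unless $wB_j\ne0$ and $V^j_k$ contains a reception of some controller $i$ with $C_ir\ne0$. In that case $(i,j)$ is a useful pair.

In particular, if no controller in $O_\lambda$ receives anything, then $w\Phi_Tr=\lambda^T$. Hence
$$E|w\Phi_Tr|^2\ge\Big(|\lambda|^2\prod_{i\in O_\lambda}p_i\Big)^T,$$
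which proves (12).

Now suppose that all controllers in $K_\lambda$ are remote. Only $j\in K_\lambda$ contribute to (D.1), and each summand has the form $\varphi(V^j_k)$ with $\varphi(\emptyset)=0$. Write
$$\varphi(V^j_k)=\sum_{t=0}^k\big[\varphi(V^j_t)-\varphi(V^j_{t-1})\big].\tag{D.2}$$
By (4), the term with index $t$ equals $\eta^j_t$ times a function of the variables $\eta^i_s$ with $t-s\ge\delta_{ij}$.

Condition on the patterns of the controllers outside $K_\lambda$ and apply Theorem 1. This gives
$$E|w\Phi_Tr|^2\ge|\lambda|^{2T}/Z_T(K_\lambda).$$
The left side decays exponentially, so Lemma 2 yields $|\lambda|^2<\theta_{K_\lambda}$, which is (13).

*Sufficiency.* We construct gains showing that $e_T\to0$, and then apply Theorem 2.

Fix an unstable $\lambda$. Choose $\kappa>|\lambda|^2$ with $\kappa\prod_{i\in O_\lambda}p_i<1$. If $K_\lambda$ has no local controller, require also $\kappa<\theta_{K_\lambda}$. Let $\mathcal L_{\mathbb C}(V)$ be the complex span of $\mathcal L(V)$.

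**Step 1: connectivity.** The projector $rw$ is a polynomial in $A$. For $j\in K_\lambda$ and $i\in O_\lambda$ we have $C_irwB_j\ne0$, and therefore $d_{ji}<\infty$. Together with the definition of useful pairs, this shows that $\delta_{ij}$ is finite for all $i,j\in O_\lambda\cup K_\lambda$. Let $D\ge1$ be the largest of these numbers.

Local controllers receive at every time. So Assumption 2 gives the following property.

**(P3)** If $(j,t)$ is a reception, then $V^j_t$ contains every reception $(i,s)$ with $t-s\ge\delta_{ij}$.

**Step 2: learning the mode.** Suppose that $V$ contains receptions of some $i\in O_\lambda$ at the times $t_0,t_0+q,\dots,t_0+(n-1)q$, with $q\ge1$. By Assumption 1 and the Cayley–Hamilton theorem, $rw$ is a polynomial in $A^q$ of degree below $n$. Hence $\mathcal L_{\mathbb C}(V)$ contains the rows of
$$C_iA^{t_0}rw=\lambda^{t_0}(C_ir)\,w,$$
and so it contains $w$.

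Let $\tau$ be the first time at which the receptions of some controller in $O_\lambda$ include such a progression. This is a stopping time.

Szemerédi's theorem [20] states that, for fixed $n$, the largest subset of $\{0,\dots,t-1\}$ with no $n$-term arithmetic progression has size $m(t)=o(t)$. So the probability that a remote controller $i$ has no such progression before time $t$ is at most
$$p_i^t\sum_{l\le m(t)}\binom tl\alpha_i^l=p_i^t\exp(o(t)).$$
For a local controller this probability is zero once $t\ge n$. By independence of the links and the choice of $\kappa$,
$$E\kappa^\tau<\infty.$$

By (P3), at a reception $(j,t)$ with $j\in K_\lambda$, the view $V^j_t$ determines whether $t\ge\tau+D$. If so, it also determines $\tau$, and $w\in\mathcal L_{\mathbb C}(V^j_t)$.

**Step 3: sharing the correction.** We define scalars $U^j_\lambda$ for $j\in K_\lambda$. They are all zero if $\tau+D\ge T$. Otherwise there are two cases.

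- If $K_\lambda$ contains a local controller, put $U^j_\lambda=1$ for one fixed such controller and $U^j_\lambda=0$ for the others.
- If it does not, let $g$ be the minimizer of Theorem 1 on $K_\lambda\times\{\tau+D,\dots,T-1\}$ with the order (10), and put $U^j_\lambda=\sum_{t=\tau+D}^{T-1}\eta^j_t\,g_{(j,t)}$.

By (P1), (P3) and Step 2, $U^j_\lambda$ is a function of $V^j_{T-1}$. It vanishes unless $w\in\mathcal L_{\mathbb C}(V^j_{T-1})$.

Given $\tau$, the pattern after time $\tau$ has its original law. By Theorem 1 and Lemma 2, the conditional second moment of $1-\sum_jU^j_\lambda$ is at most $\kappa^{\tau+D-T}$ in every case. Therefore
$$|\lambda|^{2T}\,E\Big|1-\sum_jU^j_\lambda\Big|^2\le\big(|\lambda|^2/\kappa\big)^T\,E\kappa^{\tau+D}\longrightarrow0.\tag{D.3}$$

**Step 4: the gains.** Write $r_\lambda,w_\lambda$ for the eigenvectors at $\lambda$, and let $j\in K_\lambda$. The matrix $r_\lambda w_\lambda B_j$ is nonzero, and $r_\lambda w_\lambda$ is a polynomial in $A$. So there are complex vectors $f^{j,\lambda}_l$ with
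$$\sum_{l=0}^{n-1}A^{n-1-l}B_jf^{j,\lambda}_l=r_\lambda.$$
For the horizon $T+n$, use zero gains before time $T$, and put
$$F^j_{T+l}=-\sum_{\lambda:\ j\in K_\lambda}\lambda^{T+n}\,U^j_\lambda\,f^{j,\lambda}_l\,w_\lambda,\qquad0\le l<n.$$
Each of these gains is a function of the view $V^j_{T+l}$, with rows in $\mathcal L_{\mathbb C}(V^j_{T+l})$. Let $\Pi$ be the spectral projector of $A$ onto its stable part. Then
$$\Phi_{T+n}=A^{T+n}\Pi+\sum_{|\lambda|\ge1}\lambda^{T+n}\Big(1-\sum_jU^j_\lambda\Big)r_\lambda w_\lambda.$$
By (D.3), $E\|\Phi_{T+n}\|^2\to0$.

The real parts of the gains are feasible for Problem 1. They replace $\Phi_{T+n}$ by its real part, which does not increase the norm. Hence $e_T\to0$. ∎

## Appendix E. Proofs of Corollaries 1 and 2

*Corollary 1.* Assumption 2 holds because $N=2$. For every unstable $\lambda$ we have $O_\lambda=K_\lambda=K=\{1,2\}$. Also $\delta_{12}=d_{12}$ and $\delta_{21}=d_{21}$, and both are finite by Step 1 of Appendix D.

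The matrix $\Gamma_K(\theta_K)$ is positive, so its Perron root $\theta_K-1$ exceeds both $\alpha_i$. Since $1+\alpha_i=1/p_i$, its characteristic equation is (14). The left side of (14) is increasing for $\theta>\max_i1/p_i$, so $\theta_K=\theta^*$.

Bounding the Perron root by the row sums gives
$$\theta^*\le1+\alpha_1+\alpha_2<\frac1{p_1p_2}.$$
Thus (13) implies (12), and the claim follows from Theorem 3. ∎

*Corollary 2.* Here $d_{13}=d_{23}=d_{31}=d_{32}=1$ and $d_{12}=d_{21}=\infty$. So $\delta_{12}=\delta_{21}=2$, attained through the local controller, and Assumptions 1 and 2 hold. We have $O_\lambda=\{1,2\}$ and $K_\lambda=\{3\}$. By Theorem 3, the system is stabilizable exactly when $\lambda^2<4$.

Now let controller 3 be affine. For $k\ge1$, its measurement is $u^1_{k-1}+u^2_{k-1}+\omega^{(2)}_{k-1}+v^3_k$, where superscripts in parentheses denote coordinates. Hence there are constants $c_k$ such that
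$$x^{(1)}_{T+1}=\lambda^T\omega^{(1)}_0+\sum_{k\le T}c_k(u^1_k+u^2_k)+X,$$
where $X$ is an affine function of $x_0$ and of the noise coordinates other than $\omega^{(1)}_0$. It follows that
$$E\big[x^{(1)}_{T+1}\omega^{(1)}_0\mid\eta\big]=\lambda^T+\sum_{j=1}^2\sum_{k\le T}c_k\,E\big[u^j_k\omega^{(1)}_0\mid\eta\big].$$

Fix the pattern at time $0$. By (A.1) and (P2), each summand is a function of the view of controller $j$ restarted at time $1$, and it vanishes when that view is empty. Apply (D.2) and Theorem 1 with $K=\{1,2\}$. Together with the Cauchy–Schwarz inequality, this gives
$$E|x_{T+1}|^2\ge\lambda^{2T}/Z_T(K).$$

Finally, $\rho(\Gamma_K(\theta))=1+1/\theta$, so $\theta_K=1+\sqrt2$. By Lemma 2, the right side is unbounded when $\lambda^2>1+\sqrt2$. ∎
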